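# Disease eradication without empathy: how far risk aversion goes on planar networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network disease game of Eksin, Shamma and Weitz, healthy individuals isolate out of risk aversion and sick individuals out of empathy. Their mean-field analysis indicates that without empathy the critical infection probability stays at its spectral value, which can be of order $n^{-1/2}$ on a planar network of $n$ individuals. We determine how far the stochastic game departs from this prediction. Fix the healing probability and the utility constants, with zero empathy and with risk aversion that is positive but too weak for one sick contact to cause isolation. If the infection probability satisfies $\beta\le\exp(-C\sqrt{\log n})$, the disease is eradicated in expected time $n^{o(1)}$ on every planar network, and on every network excluding a fixed minor. Only the constant $C$ can be improved. For every sufficiently small $\beta\ge\exp(-c\sqrt{\log n})$, we construct a planar network on which one suitably placed case sustains the disease for $\exp(n^{1/3})$ steps with high probability. Among subgraph-closed classes of networks, the nowhere dense classes are exactly those on which every polynomially small $\beta$ gives eradication in logarithmic time.

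---

An epidemic can be slowed by the precautions of the healthy or by those of the sick. Eksin, Shamma and Weitz [1] compared the two in a susceptible-infected-susceptible (SIS) model where individuals play a Nash equilibrium at each step. They bounded the reproduction number in terms of the empathy of the sick. They also argued that moderate risk aversion cannot replace empathy. With zero empathy, their linearized mean-field dynamics lose stability at $\beta\lambda_{\max}/\delta=1$, where $\delta$ is the healing probability and $\lambda_{\max}$ is the largest adjacency eigenvalue. This is also the threshold of a population that takes no precautions. Their simulations show risk aversion helping near the threshold but not far above it. The conclusion is repeated in the survey [2], and a later mean-field model likewise studies risk aversion through the endemic level [3].

Rigorous results exist for related stochastic models. Chatterjee, Sivakoff and Wascher [4] proved long survival on power-law networks when sick individuals isolate at a constant rate, and a phase transition when healthy neighbors make them isolate. Long survival under temporary immunity is proved in [4–6]. These works keep the infection rate proportional to the number of infectious contacts. In the game of [1], a further sick contact can send a healthy individual into isolation and remove its risk altogether. We know of no earlier determination of the worst-case threshold of this process on a class of sparse networks.

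Here we show that on planar networks the threshold is $\exp(-\Theta(\sqrt{\log n}))$, for fixed healing probability, zero empathy and fixed moderate risk aversion. Risk aversion alone therefore improves the worst-case spectral threshold by a factor $n^{1/2-o(1)}$, but it does not keep the threshold bounded away from zero. The eradication bound has a short proof. Most of the work goes into the network showing that it is tight.

Several ingredients come from elsewhere. The eradication bound uses only a cap on the individual infection probability, as in the threshold contact process [7]. It combines the weak coloring numbers of Kierstead and Yang [8], estimates for them from [9, 10], and the usual halving argument for the tree-depth of a path [10]. Our delay lines use series–parallel amplification in the spirit of Moore and Shannon [11]. Nested stars are used to prolong survival in [4], where the analysis rests on a monotone comparison process. Our construction is analyzed without such a comparison.

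## 1 Model

The contact network $G$ is a simple graph on $n$ individuals, and $S_t$ is the set of sick individuals at time $t=0,1,\dots$. Each individual $v$ chooses an action $a_v\in[0,1]$, where $0$ is isolation and $1$ is normal activity. Given the actions, individuals change state independently. A sick individual heals with probability $\delta\in(0,1)$. A healthy individual $v$ becomes sick with probability
$$1-\prod_{u\sim v,\ u\in S_t}(1-\beta a_ua_v).$$
The eradication time is $T_e=\min\{t:S_t=\emptyset\}$. Logarithms are natural unless a base is shown, and
$$\Lambda:=\log(1/\beta).$$

### 1.1 Individual preferences and equilibrium behavior

As in [1], the utility of $v$ is
$$\beta a_v\Big(c_0-c_1\sum_{u\sim v,\ u\in S_t}a_u\Big)\ \text{ if $v$ is healthy},\qquad \beta a_v\Big(c_0-c_2\sum_{u\sim v,\ u\notin S_t}a_u\Big)\ \text{ if $v$ is sick}.$$
The constants $c_0>0$, $c_1>0$ and $c_2\ge0$ measure socialization, risk aversion and empathy. A myopic Markov perfect equilibrium (MMPE) assigns to each state a Nash equilibrium of this game in $[0,1]^n$. We regard $\delta,c_0,c_1$ as fixed, and all unnamed constants may depend on them.

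If a healthy individual has $a_v>0$ in equilibrium, the expression in parentheses is nonnegative. Hence, in every MMPE,
$$\mathbb P(v\in S_{t+1}\mid S_t)\le\beta c_0/c_1\qquad\text{for }v\notin S_t.\tag{1}$$

By the *game without empathy* we mean the case $c_2=0$, $0<c_1<c_0$. An indifferent individual isolates, as in [1]. Sick individuals are then always active. A healthy individual is active exactly when it has at most $L:=\lceil c_0/c_1\rceil-1\ge1$ sick neighbors. With $j$ sick neighbors it is infected with probability
$$\psi(j)=\begin{cases}1-(1-\beta)^j,&j\le L,\\0,&j>L.\end{cases}\tag{2}$$
The excluded case $c_1\ge c_0$ is trivial, because no transmission occurs.

## 2 Results

### 2.1 Upper bound for the eradication time

Fix $h\ge4$ and let $G$ have no $K_h$ minor. This covers trees, planar networks and networks of bounded treewidth. There is a constant $C$ such that, for large $n$ and for every $c_2\ge0$, every MMPE and every initial state (Appendix A),
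$$\beta\le e^{-C\sqrt{\log n}}\quad\Longrightarrow\quad\mathbb E\,T_e=O\big(n^{3/\Lambda}\log n\big).\tag{3}$$
The time in (3) is $n^{o(1)}$. It is $O(\log n)$ when $\beta\le n^{-\varepsilon}$ for a fixed $\varepsilon>0$.

No bound on degrees or eigenvalues is needed. For example, the Barabási–Albert tree has maximum degree of order $\sqrt n$ [12], so $\lambda_{\max}$ is at least of order $n^{1/4}$. At $\beta=n^{-1/8}$ the quantity $\beta\lambda_{\max}/\delta$ grows polynomially. Nevertheless, the disease disappears in logarithmic time without any empathy.

The exponent in (3) has the right order. In the game without empathy and for small $\beta$, there are planar networks and initial states with $T_e\ge\frac14n^{1/(6\Lambda)}$ with probability at least $1/2$ (Appendix B).

### 2.2 A planar network that sustains the disease

Consider the game without empathy. There are constants $c,\beta_0>0$ such that, whenever $e^{-c\sqrt{\log n}}\le\beta\le\beta_0$, some planar network with $n$ individuals and treewidth at most three satisfies (Appendices B–F)
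$$\mathbb P\big(T_e>e^{n^{1/3}}\big)\ge1-e^{-n^{1/3}}.\tag{4}$$
This holds when everyone is sick initially, and also when a single designated individual is.

The difficulty is that a hub cannot be infected reliably by giving it many sick neighbors, because it then isolates. It needs many more than $1/\beta$ separate moments with only a few sick neighbors. The network must therefore return the infection after many different delays. We double a delay at the cost of a factor $O(\beta^{-2})$ in size. Delays of length $\beta^{-O(1)}$ then need $\exp(O(\Lambda^2))$ individuals, which accounts for the square root in the threshold.

These delays give a network that returns the infection only rarely, but can avoid any short list of prescribed times. We combine many copies so that one copy returns the infection while the others are silent. After $O(\Lambda)$ rounds of this combination, a return is almost certain.

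### 2.3 The worst-case threshold on planar networks

For the game without empathy, let $\beta_c(n)$ be the supremum of the numbers $\beta'$ such that $\mathbb E\,T_e\le n$ for all $\beta\le\beta'$, all planar networks on $n$ individuals and all initial states. By (3) and (4),
$$\beta_c(n)=\exp\big(-\Theta(\sqrt{\log n})\big).\tag{5}$$
The same holds for $K_h$-minor-free networks with fixed $h\ge5$, and for networks of treewidth at most $w$ with fixed $w\ge3$.

The spectral criterion would place $\beta_c(n)$ at order $n^{-1/2}$. Indeed, planar networks have $\lambda_{\max}\le\sqrt{6n}$, and the star has $\lambda_{\max}=\sqrt{n-1}$.

### 2.4 The networks on which risk aversion suffices

The $r$-subdivision of a graph replaces each edge by a path with $r$ interior vertices. A class of networks is *nowhere dense* if, for every $r\ge1$, the $r$-subdivision of some graph is not a subgraph of any member [10].

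On a nowhere dense class, for every fixed $\varepsilon>0$ and every MMPE,
$$\beta\le n^{-\varepsilon}\quad\Longrightarrow\quad\mathbb E\,T_e=O(\log n)\ \text{ from every initial state}\tag{6}$$
(Appendix A). On any other subgraph-closed class, (6) fails for some $\varepsilon$ in the game without empathy, and the disease can last $\sqrt n$ steps (Appendix G).

## 3 Discussion

Linearizing at the disease-free state removes risk aversion from the equations, since nobody is then near the point of isolating. In the stochastic process, a single sick hub can give itself many sick neighbors while overall prevalence is negligible. Risk aversion then limits its reinfection. This explains why its effect can be large on sparse networks whose spectral threshold is set by hubs.

The construction supports a weaker form of the conclusion of [1]. For each small fixed $\beta$ and fixed $c_1<c_0$, some large planar network sustains the disease when empathy is absent.

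Our results are asymptotic and say nothing about the simulations with $n=100$ in [1]. They do not cover general scale-free networks with cycles, and the construction uses discrete time. On trees we prove (3), but we do not know whether (5) holds.

## Appendix A. Eradication time bound

We generate the process from independent uniform variables $U(v,t)\in[0,1]$, called coins. Vertex $v$ is sick at time $t$ exactly when $U(v,t)$ is below its conditional probability of being sick.

**Definition 1.** Given a linear order of the vertices, $u$ is *weakly $r$-reachable* from $v$ if some path of length at most $r$ from $v$ to $u$ has $u$ as its least vertex. The number $\mathrm{wcol}_r(G)$ is the minimum, over orders, of the largest number of vertices weakly $r$-reachable from one vertex.

**Theorem 1.** *Let $k,D\ge1$ be integers and $T=2^kD$. For every network, every $c_2\ge0$, every MMPE and every initial state,*
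$$\mathbb P(S_T\ne\emptyset)\le nT(1-\delta)^D+n\Big(\frac{\beta c_0}{c_1}\,T\,\mathrm{wcol}_{2^k}(G)\Big)^k.\tag{7}$$

*Proof.* Call $(v,t)$ *marked* if $U(v,t)<\beta c_0/c_1$. By (1), every new infection occurs at a marked pair. The first term in (7) bounds the probability that some vertex is sick at $D+1$ consecutive times in $[0,T]$.

Suppose this does not happen and $S_T\neq\emptyset$. Take $v_1\in S_T$, and let $t_1$ be the time of its latest infection. It had a sick neighbor $v_2$ at time $t_1-1$, whose latest infection up to then occurred at a time $t_2$, and so on. Since $t_j\ge T-jD+1$, we obtain a walk $v_1,\dots,v_{2^k}$ and distinct times $t_j\in[1,T]$ with every $(v_j,t_j)$ marked.

Fix an order attaining $\mathrm{wcol}_{2^k}(G)$, and put $I_0=\{1,\dots,2^k\}$. For $0\le i<k$, choose $j_i\in I_i$ with $v_{j_i}$ least. Let $I_{i+1}$ be the longer of the two intervals forming $I_i\setminus\{j_i\}$. Then $|I_i|\ge2^{k-i}$, so some $j$ lies in $I_k$. Each $v_{j_i}$ is least on the part of the walk between positions $j$ and $j_i$. It is therefore weakly $2^k$-reachable from $v_j$.

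Thus, for some vertex $v$, there are $k$ marked pairs $(u,t)$ with $t\in[1,T]$ and $u$ weakly $2^k$-reachable from $v$. A union bound over $v$ and these pairs gives the second term. ∎

We use two published estimates.

- If $G$ has no $K_h$ minor and $h\ge4$, then $\mathrm{wcol}_r(G)\le\binom{r+h-2}{h-2}(h-3)(2r+1)=O(r^{h-1})$ [9, Theorem 1.4].
- On a nowhere dense class, $\mathrm{wcol}_r(G)=O(n^{\varepsilon})$ for every fixed $r$ and $\varepsilon>0$ [10].

**Corollary 1.** *For large $n$, (3) holds on $K_h$-minor-free networks and (6) holds on nowhere dense classes.*

*Proof.* Take $D=\lceil4\log n/\delta\rceil$.

For (3), take $k=\lceil4\log n/\Lambda\rceil\le4\Lambda/C^2+1$. The expression raised to the power $k$ in (7) is $O(\beta2^{kh}\log n)$. This is at most $\beta^{1/2}$ when $C$ and $n$ are large.

For (6), take $k=\lceil4/\varepsilon\rceil$. The same expression is then at most $n^{-\varepsilon/2}$ for large $n$.

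In both cases $T\le n$, and the right side of (7) is at most $2/n$. Restarting every $T$ steps gives $\mathbb E\,T_e\le2T$. For (3), note that $2^k\le2n^{3/\Lambda}$. ∎

## Appendix B. Delay lines

From now on we consider the game without empathy. We assume $\beta\le\beta_0$, where $\beta_0$ is small enough in terms of $\delta$ and $L$. In particular, $L\beta\le\min\{1/2,1-\delta\}$. Every vertex is then healthy at the next step with probability at least $\delta$, so eradication eventually occurs.

Suppose a graph has integer levels, every edge joins consecutive levels, and the initially sick vertices all lie at one level $l$. No vertex above level $l+t$ is sick at time $t$. The *front* $F_t$ is the set of vertices of level $l+t$ that are sick at time $t$. For a vertex $v$ of that level and $t\ge1$,
$$v\in F_t\iff U(v,t)<\psi\big(\text{number of neighbors of $v$ in }F_{t-1}\big).\tag{8}$$
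In particular, nothing behind the front affects it.

**Lemma 1.** *Let $\ell\ge1$ and $g=\lfloor\log_2\ell\rfloor+1$. There is a two-terminal series–parallel graph $P_\ell$ with levels $0,\dots,\ell$ and at most $(192/\beta^2)^g$ edges. Its terminals, the entrance and the exit, are the only vertices at levels $0$ and $\ell$. The front reaches the exit with probability at least $\beta/8$ when started from the entrance, and at least $(\beta^2/8)^g$ when started from any single vertex.*

*Proof.* Let $P_0$ be a vertex and $P_1$ an edge. For $\ell\ge2$, a *branch* consists of $P_{\lfloor\ell/2\rfloor}$, $P_{\lfloor(\ell-1)/2\rfloor}$ and one edge, in series. Let $f$ be the probability that the front passes through the first two parts. By induction, $\beta^2/64\le f\le L\beta$. Let $P_\ell$ consist of $\lfloor1/f\rfloor$ branches in parallel. The edge bound follows by induction.

Start from the entrance. By (8), the branches carry the front independently. Exactly one neighbor of the exit belongs to $F_{\ell-1}$ with probability
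$$\lfloor1/f\rfloor f(1-f)^{\lfloor1/f\rfloor-1}\ge\frac1{2e}>\frac18.$$
The exit is then infected with probability $\beta$.

A front started from an interior vertex stays in one branch. It must finish the part in which it starts, pass through at most one further part, and cross the last edge. This has probability at least $(\beta^2/8)^{g-1}(\beta/8)\beta$. ∎

This proves the time lower bound in Section 2.1. Put $g=\lfloor\log n/(4\Lambda)\rfloor$. The claim is trivial if $g=0$. Otherwise take $\lceil8/\beta\rceil$ disjoint copies of $P_{2^{g-1}}$ with their entrances sick. They have at most $\beta^{-4g}\le n$ vertices, and we add isolated vertices to reach $n$. With probability at least $1-1/e$, some front lasts $2^{g-1}\ge\frac14n^{1/(6\Lambda)}$ steps.

## Appendix C. A network with rare returns

**Definition 2.** A *unit* is a graph with two nonadjacent vertices $p,q$, called *ports*, and a vertex $z$ whose neighbors are exactly $p$ and $q$. The unit *signals* at time $t$ if a port is sick. Let $\tau\in\{1,2,\dots,\infty\}$ be its first signal after time $0$. A *clean return* occurs if $\tau<\infty$, exactly one port is sick at time $\tau$, and $z$ is healthy at time $1$. In that case $z$ is healthy at all times $1,\dots,\tau$.

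The unit has *property $\mathcal R(s,\rho,\epsilon)$* if, for every initial state with a sick port and every set $Q$ of at most $s$ times,
$$\mathbb P(\text{clean return},\ \tau\notin Q)\ge\rho\,\big(\mathbb P(\tau=\infty)-\epsilon\big).\tag{9}$$

Taking $Q=\emptyset$ gives $\mathbb P(\tau=\infty)\le1/\rho+\epsilon$. Our aim is to make $\rho$ large.

The *held process* has the same initial state and coins, but keeps both ports healthy from time $1$ on. In it, let $N_t$ and $N'_t$ count the sick neighbors of $p$ and of $q$ other than $z$. Let $\pi_0$ be the probability that both ports are healthy at time $1$ in the true process, and put
$$W=\pi_0\prod_{t\ge1}\big(1-\psi(N_t)\big)\big(1-\psi(N'_t)\big).$$
If $z$ is healthy at time $1$, then $W$ is the conditional probability of $\tau=\infty$ given the held process.

In the held process, $z$ is independent of the other vertices. It is sick at some number $\xi$ of positive times, with $\mathbb P(\xi\ge j)\le(1-\delta)^j$. Its presence multiplies the conditional probability of $\tau=\infty$ by at most $(1-L\beta)^{-2\xi}$, which has mean at most $2$ for small $\beta$. Therefore
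$$\mathbb P(\tau=\infty)\le2\,\mathbb EW\le\frac2\delta\,\mathbb P(\tau=\infty,\ z\notin S_1).\tag{10}$$

**Lemma 2.** *Let $s=\lceil\beta^{-8}\rceil$. There is a series–parallel unit with $\exp(O(\Lambda^2))$ vertices and property $\mathcal R(s,\rho,0)$, where $\rho=\exp(-O(\Lambda^2))$.*

*Proof.* A *cable* is a path with $20$ interior vertices. Take the lines $P_1,\dots,P_{s+2}$ and new vertices $x,p,q,z$. Join $x$ by separate cables to $q$, to every entrance and to every exit. Join every exit to $p$ by a cable, and add the edges $zp$ and $zq$. The graph is series–parallel with terminals $x$ and $p$, and it has the stated size.

*Reduction to one sick vertex.* Let $\sigma$ be the first time $t\ge1$ at which $|S_t|\le1$ or $S_t$ meets $\{p,q,z\}$. Let $V$ be the event that $S_\sigma=\{u\}$ for some $u\notin\{p,q,z\}$.

From any state $S$ containing a vertex other than $z$, some such singleton is at least $\beta$ times as likely to come next as the empty state. If $S$ contains a vertex $u\notin\{p,q,z\}$, the ratio for $\{u\}$ is $(1-\delta)/\delta$. Otherwise take a cable neighbor $u$ of a sick port, for which the ratio is $\beta/(1-\beta)$. This applies at every time before $\sigma$, so $\mathbb P(S_\sigma=\emptyset)\le\mathbb P(V)/\beta$.

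If $\tau=\infty$ and $z\notin S_1$, then $S_\sigma$ is empty or $V$ occurs. By (10),
$$\mathbb P(\tau=\infty)\le\frac4{\delta\beta}\,\mathbb P(V).$$
By the strong Markov property, it now suffices to start from a singleton $\{u\}$ with $u\notin\{p,q,z\}$. We must obtain a clean return outside any $s$ given times with probability $\exp(-O(\Lambda^2))$.

A singleton inside a cable moves one step in a chosen direction, and remains a singleton, with probability $\delta\beta(1-\beta)$. Every cable has an end that is not a port. At a cost of $(\delta\beta/2)^{20}$ we may therefore assume that $u=x$ or that $u$ lies in some line $P_j$.

*Choice of a route.* If $u\in P_j$, the route begins with $P_j$ and the cable from its exit to $x$. From $x$ it continues along the cable to the entrance of a different line $P_\ell$, through $P_\ell$, and along the cable to $p$. Its edges join consecutive levels in the natural way. At least $s+1$ values of $\ell$ are available, and they give distinct arrival times for the front. Choose one whose arrival time is not forbidden. This time is at most $3s$. By Lemma 1, the recursion (8) on the route reaches $p$ with probability $\exp(-O(\Lambda^2))$.

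*The other cables.* A *trail* in a cable is a sequence of interior vertices $v_t$ at consecutive times. Each step either stays put with $U(v_t,t)<1-\delta$, or moves to a neighbor with $U(v_t,t)<L\beta$. From a given vertex and time, the expected number of trails that end with their $i$th move is at most $(2L\beta/\delta)^i$.

Passing from one extreme interior vertex to the other takes at least $19$ moves. There are $O(s)$ cables off the route. The probability that one of them is crossed by a trail by time $3s$ is therefore $O(s^2\beta^{19})\le1/2$. This event is independent of the coins on the route.

Suppose no such crossing occurs. All cables start healthy. Tracing infections backward shows that an end of a cable off the route has no sick neighbor in that cable until the end has itself been sick. By induction on time, the other lines and $q$ stay healthy up to the arrival time, no route vertex is infected ahead of the front, and the front obeys (8). If the front reaches $p$, this is the required clean return. ∎

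## Appendix D. Combining copies

Given a unit $H$, define a unit $H^{(d)}$ as follows. Take $d$ disjoint copies of $H$, with distinguished vertices $p_i,q_i,z_i$. Add new vertices $p,q,z$ and the edges
$$pp_i,\quad pq_i,\quad qz_i\quad(1\le i\le d),\qquad zp,\quad zq.$$
The port $p$ receives the signals of the copies directly. The port $q$ receives them weakened by the extra step through $z_i$, so it can still be infected when the signals keep $p$ in isolation.

If $H$ is planar with treewidth at most three, so is $H^{(d)}$. To see this, start from the triangle $pqz$. For each $i$, glue on the triangle $pqz_i$, then the complete graph on $p,z_i,p_i,q_i$, and then the $i$th copy with $z_i$ replaced by an edge $p_iq_i$. The last graph is a minor of $H$. Each gluing is along one edge and so preserves both properties. The result contains $H^{(d)}$.

Start $H^{(d)}$ from any state with a sick port, and consider its held process. The copies evolve independently, and from time $1$ on each follows the dynamics of $H$. All times in the following definitions are positive.

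Copy $i$ is *busy* if one of $p_i,q_i,z_i$ is sick. A set of copies is busy if one of its members is. Fix integers $m,b\ge1$ and $k\ge2$. For a set $M$ of copies, let $\theta_M$ be the least $t\ge1$ such that the complement of $M$ is busy at no more than $2b$ times in $[t,\infty)$. This time depends only on the copies outside $M$. Write $\theta_i=\theta_{\{i\}}$, and call copy $i$ *late* if it signals at or after $\theta_i$.

Let $\chi$ be the largest probability, over all initial states of $H$, that its vertex $z$ is sick at time $k$. Put
$$\pi=\delta\beta(1-\delta)^k(1-\chi)^m,$$
$$\epsilon_0=\mathbb P\big(\mathrm{Bin}(d,(1-\delta)^2\beta^2)<m\big)+(d+1)^me^{-\beta\pi b/k}+d(1-\delta)^b.\tag{11}$$

**Lemma 3.** *There is an event $\Gamma$ with $\mathbb E[W;\Gamma^c]\le\epsilon_0$ on which*

*(a) at least $m$ copies are late, and*

*(b) every set $M$ with $1\le|M|\le m$ is busy at fewer than $3b$ times in $[\theta_M,\infty)$.*

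*Proof.* Call $t$ an *$M$-time* if $M$ is busy at time $t$ and its complement is not busy at time $t+k$. Let $\Gamma$ be the event that

1. at least $m$ copies signal at some time;
2. every $M$ with $1\le|M|\le m$ has fewer than $b$ $M$-times;
3. no $z_i$ is sick throughout $[\theta_i,\theta_i+b]$.

We show that the three terms of (11) bound the contributions of the three possible failures.

*Condition 1.* Suppose a vertex $v$ of a copy has a sick neighbor. We claim that $v$ is sick at some later time with probability at least $(1-\delta)\beta$. If it has exactly one sick neighbor, it is sick at the next step with probability at least $\beta$. Otherwise, wait until it first has at most one. On the preceding step it has a sick neighbor other than $p$ and $q$, which independently stays sick with probability $1-\delta$. So the count falls to one, rather than zero, with probability at least $1-\delta$. This proves the claim.

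If $p$ is initially sick, apply the claim to $p_i$. If $q$ is, apply it to $z_i$ and then to $p_i$. The copies therefore signal independently, each with probability at least $(1-\delta)^2\beta^2$.

*Condition 2.* Fix $M$ and condition on the trajectories outside it. Suppose copy $i\in M$ is busy at time $t$. Then $z_i$ is sick at time $t+k$ with probability at least $\delta\beta(1-\delta)^k$. If $z_i$ is already sick, it can simply stay sick. Otherwise, with probability at least $\delta(1-\delta)$, exactly one of $p_i,q_i$ is sick at time $t+1$. Then $z_i$ is sick at time $t+2$ with probability at least $\beta$, and it can stay sick from there.

Hence, at an $M$-time $t$, the conditional probability of $N'_{t+k}=1$ is at least $\pi$. Each such occurrence contributes a factor $1-\beta$ to $W$. Select $M$-times successively, each the first one at least $k$ steps after the previous selection. If there are $b$ $M$-times, at least $\lceil b/k\rceil$ are selected. Successive conditioning gives
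$$\mathbb E[W;\ \text{there are at least $b$ $M$-times}]\le(1-\beta\pi)^{b/k}.$$
There are at most $(d+1)^m$ choices of $M$.

*Condition 3.* The time $\theta_i$ is independent of copy $i$. So this condition fails at $i$ with probability at most $(1-\delta)^b$.

Now assume $\Gamma$. Among the times in $[\theta_M,\infty)$ at which $M$ is busy, all but at most $2b$ are $M$-times. This proves (b).

For (a), consider the times at which some copy is busy. If there are at most $2b$, then every $\theta_i$ equals $1$, and condition 1 gives (a). Otherwise, let $t'$ be the $2b$th of these times from the end and $t''$ the $b$th from the end. Then $\theta_i\le t'\le t''-b$ for every $i$.

Let $M$ consist of the copies that are busy at or after $t''$. The last $b$ busy times are $M$-times, so $|M|>m$ by condition 2. If some $i\in M$ were not late, $z_i$ could not be newly infected after time $\theta_i$. It would then be sick throughout $[\theta_i,t'']$, contrary to condition 3. Thus all copies in $M$ are late. ∎

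## Appendix E. Amplification of the return probability

**Lemma 4.** *Let $b=d=\lceil\beta^{-7}\rceil$ and $\eta=(1-\delta)^{1/\beta}$. If $H$ has property $\mathcal R(s,\rho,\epsilon)$ with $s\ge2b$, then $H^{(d)}$ has property*
$$\mathcal R\big(s-2b,\ \beta^{-1/2}\rho,\ \beta^{-13}(\epsilon+\eta)\big).$$

*Proof.* Apply Lemma 3 with $m=\lceil\beta^{-2}\rceil$ and with the least $k$ such that $(1-\delta)^k\le\beta^2$. From any state, a port of $H$ is sick at time $t$ with probability at most $(1-\delta)^t+L\beta/\delta$. Since $\psi(j)\le j\beta$, summing over the time of the latest infection of $z$ gives
$$\chi\le(1-\delta)^k+2\beta k(1-\delta)^{k-1}+2L\beta^2/\delta^2=O(\beta^2).$$
Thus $\pi=\Omega(\beta^3)$ and $\beta\pi b/k=\Omega(\beta^{-3}/\Lambda)$, whereas $m\log(d+1)=O(\beta^{-2}\Lambda)$. Together with a Chernoff bound for the first term of (11), this gives $\epsilon_0\le\eta$.

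Fix a set $Q$ of at most $s-2b$ times. For $i\le d$ and $j\le3b$, let $\sigma_{ij}$ be the time of the $j$th signal of copy $i$ in $[\theta_i,\infty)$. On the event that it exists, define the following.

- $D_{ij}$ is the event that this is the last signal of copy $i$.
- $A_{ij}$ is the event that copy $i$, restarted at $\sigma_{ij}$, makes a clean return at a time $t$ such that $t+1\notin Q$ and no other copy is busy at time $t$.
- $W_{ij}$ is the value of $W$ computed as if $p_i,q_i,z_i$ were healthy after $\sigma_{ij}$.

Condition on all the other copies, and on copy $i$ up to the stopping time $\sigma_{ij}$. This determines $W_{ij}\le1$. It also determines the times excluded in $A_{ij}$, of which there are at most $|Q|+2b\le s$. Property (9) for $H$ yields
$$\mathbb E[W_{ij};A_{ij}]\ge\rho\,\big(\mathbb E[W_{ij};D_{ij}]-\epsilon\big).\tag{12}$$

On $A_{ij}$, copy $i$ is not busy strictly between $\sigma_{ij}$ and $t$, and we have $N_t=1$ and $N'_t=0$. The new vertex $z$ is independently healthy at time $1$ with probability at least $\delta$. Given the trajectories of the copies, $H^{(d)}$ therefore makes a clean return at time $t+1$ with probability at least $\delta\beta W_{ij}$. Different pairs $(i,j)$ give different times $t$, since only copy $i$ is busy at time $t$. Hence
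$$\mathbb P(\text{clean return},\ \tau\notin Q)\ge\delta\beta\sum_{i,j}\mathbb E[W_{ij};A_{ij}].\tag{13}$$

On $D_{ij}$, the quantities $W$ and $W_{ij}$ differ only through one spell of sickness of $z_i$ directly after $\sigma_{ij}$. This spell exceeds $1/\beta$ steps with probability at most $\eta$. Otherwise $W\le(1-L\beta)^{-1/\beta}W_{ij}\le e^{2L}W_{ij}$. Thus
$$\mathbb E[W_{ij};D_{ij}]\ge e^{-2L}\,\mathbb E[W;D_{ij}]-\eta.\tag{14}$$

On $\Gamma$, at least $m$ of the events $D_{ij}$ occur, by Lemma 3. Using (10),
$$\sum_{i,j}\mathbb E[W;D_{ij}]\ge m\,\big(\tfrac12\mathbb P(\tau=\infty)-\epsilon_0\big).\tag{15}$$

By (12)–(15), the left side of (13) is at least
$$\frac{\delta\beta m}{2e^{2L}}\,\rho\,\Big(\mathbb P(\tau=\infty)-2\epsilon_0-\frac{6e^{2L}bd}{m}(\epsilon+\eta)\Big).$$
For small $\beta$, the first fraction is at least $\beta^{-1/2}$ and the subtracted terms total at most $\beta^{-13}(\epsilon+\eta)$. The lemma follows, since (9) is trivial when its right side is negative. ∎

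Call a unit *$y$-persistent* if $\mathbb P(\tau=\infty)\le e^{-y}$ from every state with a sick port.

**Lemma 5.** *There is a constant $\kappa\in(0,1)$ with the following property. If $H$ is $y$-persistent with $y\ge100\Lambda$, and $d=\lceil y^2/\beta^2\rceil$, then $H^{(d)}$ is $\kappa y^2$-persistent.*

*Proof.* Fix $\alpha\in(0,1]$ with $\delta^\alpha\ge e^{-1/10}$. Apply Lemma 3 with $k=2$, $m=\lceil\alpha y\rceil$ and $b=\lceil e^{y/4}\rceil$. We have $\chi\le1-\delta$, $\beta\ge e^{-y/100}$ and $d+1\le e^{y/10}$. Consequently $\beta\pi b/k=\Omega(e^{y/8})$, and the last two terms of (11) are each at most $e^{-y^2}$. By a Chernoff bound, the first is at most $\exp(-(1-\delta)^2y^2/8)$.

On $\Gamma$, choose a set $M$ of $m$ late copies. Since $\theta_M\le\theta_i$ for $i\in M$, each of them signals between $1$ and $3b$ times in $[\theta_M,\infty)$. For a fixed $M$, these $m$ events are independent given the other copies. Each has conditional probability at most $3be^{-y}$, by the strong Markov property at the successive signals. Therefore
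$$\mathbb P(\Gamma)\le(3bd\,e^{-y})^m\le e^{-\alpha y^2/2}.$$
By (10), $\mathbb P(\tau=\infty)\le2(\mathbb P(\Gamma)+\epsilon_0)$. This is at most $e^{-\kappa y^2}$ for a suitable $\kappa$. ∎

## Appendix F. Persistence on a planar network

**Theorem 2.** *Consider the game without empathy. There are $c,\beta_0>0$, depending only on $\delta$ and $L$, such that the following holds whenever $e^{-c\sqrt{\log n}}\le\beta\le\beta_0$. Some planar network on $n$ vertices with treewidth at most three has a vertex $p$ such that (4) holds from every initial state in which $p$ is sick.*

*Proof.* Start with the unit of Lemma 2. Apply Lemma 4 a number $h=O(\Lambda)$ of times, enough to make $\rho\ge2\beta^{-100}$. This is permitted because $2h\lceil\beta^{-7}\rceil\le\beta^{-8}$ for small $\beta$. The accumulated error is at most
$$h\beta^{-13h}(1-\delta)^{1/\beta}\le\beta^{100}/2.$$
The resulting unit is $100\Lambda$-persistent and has $\exp(O(\Lambda^2))$ vertices.

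Put $Y=3n^{1/3}$ and $y_j=\kappa^{-1}(\kappa Y)^{2^{-j}}$, so that $y_0=Y$ and $y_j=\kappa y_{j+1}^2$. Let $J$ be the largest index with $y_J\ge100\Lambda$. For small $\beta_0$ and $c\le1$, this index exists and is $O(\log\log n)$.

Since $y_J\le\kappa(100\Lambda)^2$, one application of Lemma 5 gives a $y_J$-persistent unit, still of size $\exp(O(\Lambda^2))$. Now apply Lemma 5 with $y=y_J,\dots,y_1$ in turn. The final unit is $Y$-persistent, and these applications multiply the size by at most
$$\prod_{j=1}^J\frac{4y_j^2}{\beta^2}\le\Big(\frac2{\kappa\beta}\Big)^{2J}Y^2.$$
The number of vertices is therefore at most $n^{2/3}\exp\big(O(\Lambda^2+\Lambda\log\log n)\big)$. This is at most $n$ when $c$ is small enough. Add isolated vertices to reach $n$. By Appendix D, the network is planar with treewidth at most three.

Start with the port $p$ sick, and let $N=\lceil e^{n^{1/3}}\rceil$. By the strong Markov property, fewer than $N$ further signals occur with probability at most $Ne^{-Y}\le e^{-n^{1/3}}$. Otherwise $T_e>N$. ∎

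## Appendix G. Classes that are not nowhere dense

**Theorem 3.** *Consider the game without empathy on a subgraph-closed class that is not nowhere dense. There is $\varepsilon>0$ such that, for every small enough $\beta$, some member of the class with $n$ vertices and some initial state satisfy $\beta\le n^{-\varepsilon}$ and $\mathbb P(T_e\ge\sqrt n)\ge1/2$. Moreover, $n\to\infty$ as $\beta\to0$.*

*Proof.* For some $r\ge1$, the class contains the $r$-subdivision of every graph. Put $w=\lceil2\beta^{-r-1}\rceil$ and $\ell=\lceil\beta^{-2r-3}\rceil$. Take $\ell+1$ layers of $w$ vertices, join consecutive layers completely, and form the $r$-subdivision. Then $n=O(\ell\beta^{-2r-2})$. For small $\beta$ this gives $n\le\ell^2$ and $\beta\le n^{-1/(4r+6)}$.

Start with $\lceil\beta^{-r}\rceil$ sick vertices in the first layer. Suppose the front contains $x\beta^{-r}$ vertices of some layer. By (8), the vertices of the next layer independently acquire $\mathrm{Bin}(x\beta^{-r},\beta^r)$ neighbors in the front. The size of the front in that layer is thus binomial with mean $(f(x)+o(1))\beta^{-r}$ as $\beta\to0$, uniformly for $x\le3L$, where
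$$f(x)=2\sum_{j=1}^L j\,e^{-x}\frac{x^j}{j!}.$$
On $(0,\infty)$ the function $f$ is continuous, positive and at most $2L$. Also $f(x)/x\to2$ as $x\to0$. Hence there is $x_0\in(0,1)$ with $f([x_0,3L])\subseteq[3x_0/2,2L]$.

By a Chernoff bound, the rescaled front size leaves $[x_0,3L]$ with probability $\exp(-\Omega(\beta^{-r}))$ per layer. The front therefore reaches the last layer with probability tending to one. In that case $T_e\ge\ell\ge\sqrt n$. ∎
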